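# On the Tightness of X-Partitioning: A Sharp Factor e for Symmetric Loop Nests

Claude

*Autonomous unpublished manuscript*

## Abstract

X-partitioning gives I/O lower bounds with explicit constants. We ask how much it can lose when a loop nest accesses the same array several times, as the Cholesky update does. We study single-statement nests whose subscripts are loop variables and whose iterations may be reordered. We count loads, for large memories and much larger loop bounds. If the repeated accesses are symmetric, the true constant is less than $e$ times the X-partition constant, and $e$ is best possible. A condition on the loops makes the two constants equal, which yields the exact cost of symmetric tensor kernels of every order. Without symmetry no constant factor suffices: the worst loss over nests of depth at most $l$ lies between $\Omega(\sqrt{l/\log l})$ and $O(l\log l)$. We also show that computing the bound from rectangular tiles can introduce an arbitrarily large error.

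## 1 Introduction

Data movement dominates the cost of many scientific kernels, and competing schedules often differ only by a constant factor. Kwasniewski et al. [1] gave a general method for bounding this constant on Disjoint Access Array Programs (DAAP). If at most $\chi(X)$ iterations can be executed on $X$ array elements, then a machine with $M$ words of fast memory needs $(X-M)/\chi(X)$ loads per iteration. One then chooses the best $X$.

A DAAP may access one array several times. The Cholesky update, for instance, reads both $L[i,k]$ and $L[j,k]$. An element can then serve in two roles, and it must be counted only once in $X$. Beaumont et al. [5] showed that this lowers the Cholesky bound of [1] by a factor $\sqrt2$, and they attained the corrected bound. Al Daas et al. [6] obtained matching bounds for three symmetric matrix kernels.

These results leave two difficulties. First, the best $X$ exceeds $M$, so the subcomputation that determines the bound does not fit in memory. Second, once accesses overlap, copies of that subcomputation need not tile the iteration space. We therefore ask: *if $\chi$ is known exactly, how far from the truth can the resulting constant be?*

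The first difficulty turns out to cost less than a factor $e$. The second costs nothing for symmetric programs, but can cost a polynomial in the nest depth for others. For the single-statement, reorderable programs of Section 2, our contributions are:

- A proof that the loss is less than $e(2+\ln l!)$ at depth $l$, however many arrays there are (Theorem 1).
- The sharp factor $e$ for symmetric programs, with a sufficient condition for there to be no loss (Theorem 2).
- Asymmetric programs on which the loss is $\Omega(\sqrt{l/\log l})$ (Theorem 3).
- A closed formula for the constant of nondegenerate symmetric programs that meet this condition (Theorem 4), and degenerate programs whose optimal tiles are not rectangular (Theorem 5).

## 2 Background

### 2.1 Machine Model

The machine has an unlimited slow memory and an initially empty fast memory of $M$ words. An iteration can run when all its operands are in fast memory. Results are accumulated in place by commutative updates, so iterations may run in any order. We write $Q(H,M)$ for the least number of loads needed to execute a set $H$ of iterations. Stores are discussed at the end of Section 4.

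### 2.2 Input Programs

A *program* is one statement inside $l$ loops. The loops are divided into *classes*, and class $C$ has $r_C$ loops. A *value* is a pair consisting of a class and a positive integer. An *iteration* $\psi$ gives each loop a value of its class, with distinct values for distinct loops. The iteration space $V_N$ uses the integers up to $N$, so $|V_N|\sim N^l$.

The statement makes $m$ accesses of the form $A[\psi^{t_1},\dots,\psi^{t_k}]$, where $t_1,\dots,t_k$ are distinct loops. Every loop occurs in some access. All accesses to one array use the same class in the same position. An array may be *symmetric*, meaning that permuting indices of the same class gives the same element. Accesses that name the same element are listed once, so each iteration has $m$ distinct operands.

The *cell* of an iteration is its set of $l$ values. Each cell carries
$$G=\prod_C r_C!$$
iterations. A set of iterations is *closed* if, with any iteration, it contains all others on the same cell.

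A program is **symmetric** if all its arrays are symmetric and each iteration accesses every element whose indices lie in its cell. All iterations on a cell then have the same operands. The cost is therefore that of the usual triangular nest, in which the loops of each class take increasing values.

*Example: The update $A[i,j]\mathrel{-}=L[i,k]L[j,k]$, with $A$ symmetric and $L$ read-only, is a symmetric program with classes $\{i,j\}$ and $\{k\}$. A program that accesses each array once is symmetric with singleton classes.*

### 2.3 I/O Complexity and X-Partitioning

The *footprint* $F(H)$ is the number of distinct elements that $H$ accesses. For a value $v$, let $H_v$ be the set of iterations of $H$ that use $v$. Let $F_v(H)$ count the accessed elements that have $v$ as an index. Put
$$\chi(X)=\max\{|H|:F(H)\le X\}.$$

Let $S_j$ be the set of loops in access $j$, and let
$$\sigma=\max\Big\{\sum_t x_t:\ x\ge0,\ \sum_{t\in S_j}x_t\le1\text{ for all }j\Big\}.\tag{1}$$
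We assume throughout that $\sigma>1$, which excludes only programs in which one access involves every loop. A class is *frozen* if its loops have $x_t=0$ in every optimal solution of (1).

We use the discrete Hölder–Brascamp–Lieb inequality [7]. If $s_j\ge0$ and $\sum_{j:t\in S_j}s_j\ge1$ for every loop $t$, then
$$|H|\le\prod_j|\pi_j(H)|^{s_j},\tag{2}$$
where $\pi_j$ projects onto the loops in $S_j$. By LP duality, $\chi(X)=O(X^\sigma)$. Boxes with sides $\lfloor(X/m)^{x_t}\rfloor$ give $\chi(X)=\Omega(X^\sigma)$. Define
$$\gamma=\limsup_{X\to\infty}\frac{\chi(X)}{X^\sigma},\qquad q(M)=\limsup_{N\to\infty}\frac{Q(V_N,M)}{|V_N|},\qquad \kappa=\liminf_{M\to\infty}q(M)M^{\sigma-1}.$$
Thus $\kappa$ is the true I/O constant. For real $y\ge m$ we set $q(y)=q(\lfloor y\rfloor)$. We also need
$$h(\sigma)=\frac{(\sigma-1)^{\sigma-1}}{\sigma^\sigma},\qquad g(z)=\Big(\frac z{z-1}\Big)^{z-1},\qquad g(1)=1.$$
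The function $g$ increases from $1$ towards $e$, and $g(\sigma)h(\sigma)=1/\sigma$. By the weighted AM–GM inequality,
$$a^{\sigma-1}b\le h(\sigma)(a+b)^\sigma\qquad(a,b\ge0).\tag{3}$$

**The lower bound [1–4].** Cut a schedule into segments of $X-M$ loads. Each segment has footprint at most $X$, so $q(M)\ge(X-M)/\chi(X)$. Taking $X=\lfloor\sigma M/(\sigma-1)\rfloor$ gives
$$\kappa\ \ge\ \kappa_{\rm part}:=h(\sigma)/\gamma.\tag{4}$$
If $\chi(X)/X^\sigma$ converges, as it does for all programs in Sections 4–6, then by (3) no other choice of $X$ gives a better constant. We call $\Delta=\kappa/\kappa_{\rm part}\ge1$ the **loss**.

## 3 General I/O Upper Bounds

Put $\beta=1$ for symmetric programs and $\beta=2+\ln G$ for all others. We begin with the general bound.

**Theorem 1.** *Every program satisfies $\Delta\le\beta\,g(\sigma)<e(2+\ln l!)$.*

**Intuition.** *We dismantle a largest subcomputation one value at a time. If some value accounts for many iterations and few elements, streaming fresh values through its place is a cheap schedule. The factor $\beta$ pays for covering the iteration space with copies of that schedule.*

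The proof needs two auxiliary lemmas.

### 3.1 Covering the Iteration Space

A *copy* of a set $K$ is its image under a class-preserving injection of values. We use the following theorem [13, Theorem 4.7.1].

**Pippenger's theorem.** *For all $k\ge2$, $c\ge1$ and $\eta>0$ there are $\delta>0$ and $D_0$ with the following property. Let $D\ge D_0$, and consider a $k$-uniform hypergraph on $n$ vertices. Suppose that all degrees lie between $1$ and $cD$, that all but $\delta n$ of them are $(1\pm\delta)D$, and that any two vertices share at most $\delta D$ edges. Then $(1+\eta)n/k$ edges suffice to cover the vertices.*

The additional hypothesis $n\ge D$ in [13] is removed by taking disjoint copies of the hypergraph.

**Lemma 1.** *Fix a finite nonempty set $K$ of iterations and $\eta>0$. Let $V$ be the set of all iterations on $n_C$ values of each class $C$, where $n=\min_C n_C$ is sufficiently large. Then $(2+\ln G+\eta)|V|/|K|$ copies of $K$ suffice to cover all but $\eta|V|$ iterations of $V$. If $K$ is closed, $(1+\eta)|V|/|K|$ copies suffice.*

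*Proof.* Let $\mathcal W$ be the set of cells used by $K$, and let $k=|\mathcal W|$. Replacing $K$ by two copies on disjoint values, we may assume $k\ge2$. Put $p=|K|/(kG)$.

**Step 1: covering each cell.** Independently for every cell $U$ of $V$, draw a sequence of independent *slots*. A slot has a uniformly random *kind* $(W,\pi)$, where $W\in\mathcal W$ and $\pi:W\to U$ is a class-preserving bijection. There are $kG$ kinds. The slot covers the $\pi$-images of the iterations of $K$ on $W$, so it covers any given iteration on $U$ with probability $p$.

Stop when all iterations on $U$ are covered, or after $T_0$ draws. Here $T_0\ge1$ is a constant with $(1-p)^{T_0}\le\eta/2$. The number $T$ of draws satisfies $\Pr(T>j)\le\min\{1,Ge^{-pj}\}$. Hence
$$\mathbb ET\le1+(1+\ln G)/p,\qquad\text{so}\qquad p\,\mathbb ET\le2+\ln G.$$
If $K$ is closed, then $p=T=1$. By Wald's identity, each kind is drawn $\tau=\mathbb ET/(kG)$ times in expectation.

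**Step 2: a hypergraph on the slots.** Take a class-preserving injection $f$ of the values of $K$ into those of $V$. For every $W\in\mathcal W$, choose a slot of kind $(W,f|_W)$ in the cell $f(W)$. Each such choice of $k$ slots is an edge. An edge determines $f$, and the copy $f(K)$ contains everything that its slots cover.

Let $L$ be the number of injections $f$ that extend a given bijection $W\to U$. This number does not depend on the bijection, and it tends to infinity because $k\ge2$. Put $D=L\tau^{k-1}$. All degrees are at most $LT_0^{k-1}=O(D)$. Two slots in a common edge prescribe $f$ on at least $l+1$ values, so they share $O(D/n)$ edges.

Condition on the draws in $U$, and consider one of its slots. Its degree is a sum of $L$ bounded terms, one for each extension $f$. Each term is a product of slot counts in $k-1$ distinct cells other than $U$, so it has mean $\tau^{k-1}$. Two terms are independent unless the images of their injections share a value outside $U$. This happens for an $O(1/n)$ fraction of the pairs. By Chebyshev's inequality, the degree is $(1\pm\delta)D$ with probability $1-O(1/n)$, for every fixed $\delta$.

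**Step 3: choosing the copies.** By Markov's inequality and the law of large numbers, some outcome has three properties:

- There are $(1+o(1))\,\mathbb ET\,|V|/G$ slots.
- All but an $o(1)$ fraction of them have degree $(1+o(1))D$.
- The slots leave at most $(\eta/2+o(1))|V|$ iterations uncovered.

Discard the isolated slots, which loses $o(|V|)$ more iterations, and apply Pippenger's theorem. The number of edges in the resulting cover is at most
$$(1+o(1))\frac{\mathbb ET\,|V|}{kG}=(1+o(1))\,p\,\mathbb ET\,\frac{|V|}{|K|}.\qquad\square$$

### 3.2 Streaming a Value

**Lemma 2.** *Let $H$ be finite, $H_v\ne\emptyset$ and $M\ge F(H)$. Then $q(M)\le\beta F_v(H)/|H_v|$.*

*Proof.* For every finite nonempty $K$ we have $q(M)\le\beta Q(K,M)/|K|$. To see this, execute the copies from Lemma 1 one after another, skipping repeated iterations. Spend $m$ loads on each uncovered iteration, and let $\eta\to0$. In a symmetric program we first close $K$, which does not change its cost.

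Now let $K$ be the union of $n$ copies of $H_v$, obtained by replacing $v$ with $n$ fresh values. Keep the elements without index $v$ in fast memory. For each fresh value, load at most $F_v(H)$ elements, run its iterations, and evict these elements. This executes $n|H_v|$ iterations with at most $F(H)+nF_v(H)$ loads. Let $n\to\infty$. $\square$

*Proof of Theorem 1.* Fix $0<c<\kappa$ and $\varepsilon>0$. Take $X$ so large that $q(y)\ge cy^{1-\sigma}$ for all $y\ge\varepsilon X$. Start from a set $H$ with $F(H)\le X$ and $|H|=\chi(X)$, and from a budget $y=X$.

While some value has $1\le F_v(H)\le\varepsilon X$, delete $H_v$ from $H$ and lower $y$ by $F_v=F_v(H)$. The footprint falls by at least $F_v$, so $F(H)\le y$ always holds. Before each deletion, apply Lemma 2 with memory $y-F_v+\varepsilon X$. This is at least $F(H)$ and at least $\varepsilon X$, so
$$c|H_v|\le\beta(y-F_v+\varepsilon X)^{\sigma-1}F_v\le\beta\int_{y-F_v}^{y}(z+\varepsilon X)^{\sigma-1}dz.$$
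The intervals of integration are disjoint and lie in $[0,X]$.

When the process stops, each remaining value indexes more than $\varepsilon X$ elements. An element has at most $l$ indices, so at most $l/\varepsilon$ values remain. Therefore
$$c\,\chi(X)\le\frac\beta\sigma(1+\varepsilon)^\sigma X^\sigma+c\,(l/\varepsilon)^l.$$
Divide by $X^\sigma$, and let $X\to\infty$, $\varepsilon\to0$ and $c\to\kappa$. We obtain $\kappa\gamma\le\beta/\sigma=\beta g(\sigma)h(\sigma)$. $\square$

## 4 I/O Complexity of Symmetric Programs

In a symmetric program, permuting the loops of a class preserves (1). By averaging, (1) has an optimal solution that takes a single value $x_C$ on each class $C$. We may require $x_C>0$ on every unfrozen class.

**Theorem 2.** *Consider a symmetric program, and let $r$ be the smallest size of an unfrozen class. If $M\to\infty$ and $N/M^{\max_C x_C}\to\infty$, then*
$$Q(V_N,M)=(\kappa+o(1))\frac{N^l}{M^{\sigma-1}},\qquad\text{and}\qquad 1\le\Delta\le g(\min\{\sigma,r\})<e.$$
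*In particular, X-partitioning is exact when $r=1$. For every integer $r\ge2$, some symmetric program with $\sigma=r$ has $\Delta=g(r)$. Hence $e$ cannot be replaced by a smaller constant.*

**Intuition.** *The best $X$ divides into $M$ resident elements and $X-M$ streamed ones. This division works for an iteration that contains exactly one streamed value. With $r$ interchangeable loops, a random choice of streamed values achieves this with probability $1/g(r)$.*

We first show that symmetric programs can be rescaled. For $\lambda\ge1$, the *blow-up* $H^\lambda$ replaces each value of class $C$ by a block of $b_C=\lfloor\lambda^{x_C}\rfloor$ values. Each iteration becomes $(1-o(1))\lambda^\sigma$ iterations as $\lambda\to\infty$. Each element becomes at most $\lambda$ elements. A schedule can be simulated block by block, with its memory and its loads multiplied by at most $\lambda$.

**Lemma 3.** *For a symmetric program, the limits defining $\gamma$ and $\kappa$ exist, and*
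$$\gamma=\sup_H\frac{|H|}{F(H)^\sigma},\qquad\kappa=\inf_{K,\ \mu\ge m}\frac{Q(K,\mu)\,\mu^{\sigma-1}}{|K|},$$
*where $H$ and $K$ are finite and nonempty. Moreover, the asymptotic formula in Theorem 2 holds.*

*Proof.* Blowing up $H$ with $\lambda=X/F(H)$ gives $\liminf\chi(X)/X^\sigma\ge|H|/F(H)^\sigma$. Conversely, $\chi(X)/X^\sigma$ never exceeds the supremum.

Let $\kappa'$ be the infimum. By definition, $Q(V_N,M)\ge\kappa'|V_N|/M^{\sigma-1}$. For the upper bound, fix a closed $K$, a memory size $\mu$, and $\eta>0$. Put $\lambda=M/\mu$, and cut the range of class $C$ into $n_C=\lceil N/b_C\rceil$ blocks. Every $n_C$ tends to infinity, and there are $(1+o(1))N^l/\lambda^\sigma$ tuples of blocks.

Apply Lemma 1 with blocks in the role of values. Each copy of $K$ runs in memory $M$ with at most $\lambda Q(K,\mu)$ loads. The tuples that are uncovered or repeat a block form a fraction at most $\eta+o(1)$. Each of them has footprint at most $m\lambda\le M$ and is run on its own. The total number of loads is at most
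$$\frac{N^l}{M^{\sigma-1}}\,\mu^{\sigma-1}\Big((1+\eta)\frac{Q(K,\mu)}{|K|}+\eta m+o(1)\Big).$$
Let $\eta\to0$ and take the infimum over $K$ and $\mu$. This proves the asymptotic formula with constant $\kappa'$, and hence $\kappa=\kappa'$. $\square$

*Proof of Theorem 2.* Theorem 1 gives $\Delta\le g(\sigma)$. We next prove $\Delta\le g(r)$.

Let $C$ be an unfrozen class of size $r$. Take any finite nonempty $H_0$, and put $H=H_0^\lambda$ and $X=\lambda F(H_0)$. Then $F(H)\le X$. Every value $v$ of class $C$ has $F_v(H)\le X/b_C$, and $b_C\to\infty$ with $\lambda$.

Mark each value of class $C$ independently with probability $1/r$. An iteration has exactly one marked value with probability $1/g(r)$. Fix a marking for which the set $H'$ of these iterations has $|H'|\ge|H|/g(r)$.

Let $z$ count the elements accessed by $H'$ that have no marked index. No element accessed by $H'$ has two marked indices, so
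$$z+\sum_{v\text{ marked}}F_v(H')\le X.$$
For marked $v$, the set $H'_v$ has footprint at most $z+X/b_C$. Lemma 3 gives $q(y)\ge\kappa y^{1-\sigma}$ for every $y\ge m$. Applying Lemma 2 to $H'_v$, we get
$$\kappa|H'_v|\le(z+X/b_C)^{\sigma-1}F_v(H').$$
Sum over the marked values and use (3):
$$\frac{\kappa|H|}{g(r)}\le(z+X/b_C)^{\sigma-1}(X-z)\le h(\sigma)(1+1/b_C)^\sigma X^\sigma.$$
As $\lambda\to\infty$, this becomes $\kappa|H_0|\le g(r)h(\sigma)F(H_0)^\sigma$. Taking the supremum over $H_0$ gives $\Delta\le g(r)$.

For sharpness, take the $r$-body program, which has one class of $r$ loops and accesses $a[\psi^1],\dots,a[\psi^r]$. Here $\sigma=r$ and $\chi(X)=X(X-1)\cdots(X-r+1)$, so $\gamma=1$. Each load makes at most $rM^{r-1}$ new iterations executable. Hence $\kappa\ge1/r=g(r)\kappa_{\rm part}$. $\square$

**Note.** *Each store can be charged to a load of the same element. The proof of $\Delta\le g(r)$ streams only values of class $C$, so arrays without an index in $C$ account for an arbitrarily small share of the loads. If $r=1$ and no output array has an index in $C$, counting stores therefore leaves the constant unchanged.*

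## 5 Asymmetric Accesses

We now show that the factor $\beta$ in Theorem 1 cannot be replaced by a constant.

Fix integers $u\ge1$ and $k\ge(2u+1)^2\ln(u+1)$. The program has one class of $2k$ loops. It has $u$ vectors that are accessed by every loop, and $u+1$ further vectors that are accessed only by the first $k$ loops. Thus $\sigma=l=2k$.

**Theorem 3.** *This program has $\Delta\ge(u+1)/9$. Consequently, for every sufficiently large even $l$, some program of depth $l$ has loss $\Omega(\sqrt{l/\log l})$.*

**Intuition.** *A largest subcomputation executes only some of the iterations on a typical cell. Completing that cell takes many subcomputations, and they overlap heavily.*

*Proof.* For a set $H$, let $Y$ be the set of its values. Let $Z\subseteq Y$ be the set of values that occur in one of the first $k$ loops. Then
$$F(H)=u|Y|+(u+1)|Z|,\qquad|H|\le|Y|^k|Z|^k.$$
The product is largest for $|Y|=X/(2u)$ and $|Z|=X/(2u+2)$. Taking all admissible iterations on nested sets of about these sizes shows that
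$$\chi(X)\sim\gamma X^{2k},\qquad\gamma=(4u(u+1))^{-k}.$$

Cut any schedule into $n$ segments of $X-M$ loads, the last possibly shorter. Let $Y_i$ and $Z_i$ be the two sets for segment $i$. Consider an iteration with cell $U$, and let $R$ be the set of its first $k-u$ values. We claim that at least one of the following holds:

1. Some segment has $U\subseteq Z_i$.
2. At least $u+1$ segments have $R\subseteq Z_i$ and $U\subseteq Y_i$.

Suppose both fail. For each of the at most $u$ segments with $R\subseteq Z_i$ and $U\subseteq Y_i$, choose a value in $U\setminus Z_i$. Together with $R$, these are at most $k$ values, so some iteration on $U$ has all of them in its first $k$ loops. The segment that executes this iteration is one of the segments considered, and its $Z_i$ contains the value chosen for it. This is a contradiction.

Summing the claim over all iterations gives
$$|V_N|\le\sum_{i=1}^n\Big(|Z_i|^{2k}+\frac{|Z_i|^{k-u}|Y_i|^{k+u}}{u+1}\Big).\tag{5}$$
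Since $Z_i\subseteq Y_i$, we have $|Z_i|\le X/(2u+1)$. By the choice of $k$,
$$|Z_i|^{2k}\le\gamma X^{2k}\Big(1-\frac1{(2u+1)^2}\Big)^k\le\frac{\gamma X^{2k}}{u+1}.$$
The weighted AM–GM inequality and $k\ge2u^2$ give
$$|Z_i|^{k-u}|Y_i|^{k+u}\le\gamma X^{2k}\Big(1+\frac1u\Big)^u\Big(1+\frac uk\Big)^{k+u}\Big(1-\frac uk\Big)^{k-u}\le\gamma X^{2k}e^{1+2u^2/k}\le e^2\gamma X^{2k}.$$
As $1+e^2<9$, inequality (5) yields $n\ge(u+1)|V_N|/(9\gamma X^{2k})$. The schedule performs at least $(n-1)(X-M)$ loads. The choice of $X$ used for (4) now gives $\kappa\ge\frac{u+1}9\kappa_{\rm part}$. Given $l=2k$, we may take $u=\Theta(\sqrt{l/\log l})$. $\square$

## 6 Evaluating the Constant

The method of [1] estimates $\chi$ by optimizing over boxes with real sides. This section examines that step for symmetric programs.

### 6.1 Programs Without Frozen Classes

Suppose array $A$ has $k_{A,C}$ indices of class $C$, and write $k_A!=\prod_Ck_{A,C}!$. The estimate from real boxes, adjusted for symmetry, is
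$$\gamma_{\mathbb R}=\sup_{d_C\ge1}\frac{\prod_Cd_C^{r_C}}{\big(\sum_A\prod_Cd_C^{k_{A,C}}/k_A!\big)^\sigma},\qquad\kappa_{\mathbb R}=\frac{h(\sigma)}{\gamma_{\mathbb R}}.$$
Let $\mathcal S$ be the set of vectors $s\ge0$ with $\sum_As_A=\sigma$ and $\sum_Ak_{A,C}s_A\ge r_C$ for every $C$. It is nonempty by LP duality.

**Theorem 4.** *Every symmetric program satisfies*
$$\kappa_{\rm part}\ \ge\ \kappa_{\mathbb R}=(\sigma-1)^{\sigma-1}\max_{s\in\mathcal S}\prod_A(k_A!\,s_A)^{-s_A},$$
*with equality if no class is frozen. If, in addition, some class has size one, then $\kappa=\kappa_{\mathbb R}$.*

*Proof.* Take $s\in\mathcal S$, and divide $s_A$ equally among the accesses to $A$. A loop of class $C$ lies in a fraction $k_{A,C}/r_C$ of these accesses, so (2) applies. If $H$ accesses $F_A$ elements of $A$, each corresponding projection has at most $k_A!F_A$ points. By weighted AM–GM,
$$|H|\le\prod_A(k_A!F_A)^{s_A}\le F(H)^\sigma\prod_A(k_A!\,s_A/\sigma)^{s_A}.\tag{6}$$

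Next put $y_C=\ln d_C$. We use the identity
$$\sigma\ln\sum_Ae^{a_A}=\max_s\sum_As_A\big(a_A-\ln(s_A/\sigma)\big),$$
where $s$ ranges over the simplex $s\ge0$, $\sum_As_A=\sigma$. It gives
$$\ln\gamma_{\mathbb R}=\sup_{y\ge0}\min_s\Big[\sum_Cy_C\Big(r_C-\sum_Ak_{A,C}s_A\Big)+\sum_As_A\ln\frac{k_A!\,s_A}\sigma\Big].$$
The bracket is affine in $y$, and it is convex and continuous in $s$ on a compact set. By the minimax theorem we may exchange the two operations. The supremum over $y$ is then finite exactly when $s\in\mathcal S$, so
$$\gamma_{\mathbb R}=\min_{s\in\mathcal S}\prod_A(k_A!\,s_A/\sigma)^{s_A}.$$
This proves the formula, and (6) gives $\gamma\le\gamma_{\mathbb R}$.

If no class is frozen, choose $x$ with every $x_C>0$. Take all iterations on $\lceil d_C\lambda^{x_C}\rceil$ values of each class. There are $(1+o(1))\lambda^\sigma\prod_Cd_C^{r_C}$ of them, and their footprint is at most $(1+o(1))\lambda\sum_A\prod_Cd_C^{k_{A,C}}/k_A!$. Hence $\gamma\ge\gamma_{\mathbb R}$. The last assertion follows from Theorem 2. $\square$

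*Example: For $d\ge2$, consider the symmetric moment tensor*
$$T[i_1,\dots,i_d]\mathrel{+}=A[i_1,k]\cdots A[i_d,k].$$
*The optimum of (1) has $x=1/d$ on the first class and $x=1-1/d$ on $k$. Thus $\sigma=2-1/d$, $s_A=1$ and $s_T=1-1/d$, and*
$$Q=(1+o(1))\frac{N^{d+1}}{(d!\,M)^{1-1/d}}.$$
*The symmetric matricized tensor times Khatri–Rao product also has an output $B[i,k]$, updated at each of $i_1,\dots,i_d$. Then $s_A=s_B=1/2$, and the number of loads doubles. For $d=2$ these are the known costs of SYRK [5] and SYMM [6].*

### 6.2 Frozen Classes and Rectangular Tiles

Now suppose that all classes are singletons, so that $\kappa=h(\sigma)/\gamma$ by Theorem 2. Let $\gamma_\square$ be the supremum of $|H|/F(H)^\sigma$ over boxes with integer sides, and put $\kappa_\square=h(\sigma)/\gamma_\square$. Then $\kappa_{\mathbb R}\le\kappa\le\kappa_\square$.

Streaming a box cannot beat $\kappa_\square$. Indeed, let one slice $B$ have footprint $\mu$, of which $y$ elements are streamed. The box of $n=\lceil\mu/((\sigma-1)y)\rceil$ slices has footprint at most $\sigma\mu/(\sigma-1)$. Therefore $n|B|\le\gamma_\square(\sigma\mu/(\sigma-1))^\sigma$, which gives $\mu^{\sigma-1}y/|B|\ge\kappa_\square$.

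**Theorem 5.** *For every $n\ge1$, some program of depth $4n$ that accesses each array once satisfies $\kappa>1.008^n\kappa_{\mathbb R}$ and $\kappa_\square>1.001^n\kappa$.*

*Proof.* Take four loops $i,j,t,t'$. Use 60 arrays indexed by $[i]$, one by $[i,t]$, one by $[i,t']$, and 12 by $[i,t,t']$. Add the same collection with $j$ in place of $i$. Then $\sigma=2$ and $h(\sigma)=1/4$.

For a finite set $T$ of pairs $(t,t')$ whose projections have sizes $a$ and $b$, put
$$w(T)=60+a+b+12|T|,\qquad c=\min_{T\ne\emptyset}\frac{w(T)^2}{|T|}.$$
Given $H$, let $T_i$ be the set of pairs that occur with $i$, and $T'_j$ the set of pairs that occur with $j$. Then $F(H)=\sum_iw(T_i)+\sum_jw(T'_j)$, summed over the values used by $H$. Hence
$$|H|\le\sum_{i,j}\sqrt{|T_i||T'_j|}\le\frac1c\sum_{i,j}w(T_i)w(T'_j)\le\frac{F(H)^2}{4c}.$$
Equality holds for $H=I\times J\times T$ with $|I|=|J|$ and $T$ optimal. Thus $\kappa=c$. The same calculation gives $\kappa_\square$ and $\kappa_{\mathbb R}$ when $T$ ranges over integer and real rectangles, respectively.

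Since $a+b\ge2\sqrt{|T|}$,
$$w(T)/\sqrt{|T|}\ge60/\sqrt{|T|}+2+12\sqrt{|T|}.$$
The right side is at least $2+24\sqrt5$, with equality for the real square of area 5. It exceeds $56$ when $|T|\le3$ or $|T|\ge7$, and $56^2=3136$. The remaining cases are:

| Size of $T$ | Best shape | $w(T)$ | $w(T)^2$ divided by size |
|---|---|---|---|
| 4 | $2\times2$ | 112 | 3136 |
| 5 | $2\times3$ minus a corner | 125 | 3125 |
| 6 | $2\times3$ | 137 | 18769/6 |

The only rectangle of size 5 gives $126^2/5>3136$. Therefore
$$\kappa_{\mathbb R}=(2+24\sqrt5)^2<3098.7,\qquad\kappa=3125,\qquad\kappa_\square=18769/6>3128.16.$$

For general $n$, place $n$ copies of this program, with disjoint loops and arrays, in one nest. Then $\sigma=2n$. If the projections of $H$ onto the copies have footprints $F_1,\dots,F_n$, then
$$|H|\le\gamma^n\prod_aF_a^2\le\gamma^n(F(H)/n)^{2n}.$$
Products of identical extremal sets attain this bound. The same argument applies to integer boxes and to real boxes, so both ratios are raised to the power $n$. $\square$

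## 7 Related Work

**General loop nests.** The segment argument is due to Hong and Kung [2]. Optimizing the segment length gives the tight constant for matrix multiplication [3, 4], and [1, 11] extend this approach to program classes. Christ et al. [7] and Dinh and Demmel [9] determine the order of the I/O cost of projective nests. IOOpt [10] computes lower and upper bounds for a given program, and Deinsum [12] derives the constant for the nonsymmetric third-order Khatri–Rao kernel.

Demmel and Rusciano [8] introduced the entropy expression for $\gamma_{\mathbb R}$ in the case of distinct arrays, and attained it with tiles for two families. Theorem 4 adapts their expression to repeated symmetric accesses. Theorem 5 shows that in general no tile attains it, whatever its shape.

**Symmetric kernels.** The closest results are those of Beaumont et al. [5] and Al Daas et al. [6]. They match the segment bound for SYRK, SYR2K and SYMM by streaming past triangular blocks, which are obtained from explicit designs. These kernels are instances of the case $r=1$ of Theorem 2. Blackburn [14] used hypergraph covering to construct asymptotically optimal cache sequences for all $r$-subsets of a data set. His work contains the cost of the $r$-body program and the idea of using such coverings for schedules.

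**Combinatorial tools.** Pippenger's theorem generalizes Rödl's method [15]. The exponent of $\chi$ for a single repeated array goes back to Friedgut and Kahn [16]. The claim in the proof of Theorem 3 is a form of the deletion argument for Turán systems [17]. The marking probability in Theorem 2 is the familiar one from slotted ALOHA.

## 8 Conclusions

For single-statement reorderable nests, the accuracy of X-partitioning depends on how the accesses overlap. It is **exact** for symmetric programs with an unfrozen singleton class, and **within a sharp factor $e$** for all symmetric programs. For arbitrary overlaps, its worst loss is **polynomial in the nest depth**.

The schedules rest on a probabilistic covering and are asymptotic. We do not treat loop-carried dependencies or multiple statements. The exact growth of the worst loss remains open, as does the constant of individual symmetric programs without a singleton class, such as a sum over all triangles of a symmetric matrix.
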